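\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Almost All Graphs Have Strong Equilibria\\ in Max $k$-Cut Games with Large Fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \emph{max $k$-cut game}, each node of a graph picks one of $k$ colors and earns the total weight of its edges to nodes of other colors. A coloring is a \emph{strong equilibrium} if no coalition can recolor itself so that all its members earn more. For $k\ge3$, earlier existence results restrict either the coalitions or, severely, the graph. They rely on the stability of optimal colorings, which was recently shown to fail even without weights.

We prove that, for every sufficiently large fixed $k$, almost every graph has a strong equilibrium. More generally, let the edge weights on $n$ nodes be drawn independently from a non-constant distribution on $[0,1]$ that is symmetric about $1/2$. If $k$ is fixed and exceeds a constant depending only on the distribution, then with probability tending to one the game has at least $2^n$ strong equilibria that are not optimal colorings. No restriction is placed on the coalitions. The proof is non-constructive, and the constant is very large.
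\end{abstract}

\section{Introduction}

The players of the \emph{max $k$-cut game} are the $n$ nodes of an undirected graph with non-negative edge weights. Each of them chooses a color in $[k]=\{1,\dots,k\}$, and its \emph{utility} is the weight of the edges that join it to players of a different color. The game is a basic model of anti-coordination: the colors may be channels, for instance, and the weights may measure interference between transmitters.

A coloring of maximum cut-value, called \emph{optimal}, is always a Nash equilibrium. Groups of players are much harder to control. A \emph{strong equilibrium} (SE) \cite{Aum} is a coloring from which no coalition can deviate with a strict gain for each member. One speaks of a \emph{$q$-SE} when only coalitions of at most $q$ players are considered, and of an \emph{$x$-local SE} ($x$-LSE) when the members must be within distance $x$ of one another.

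The existence of SE in this game was first studied by Gourv\`es and Monnot \cite{GM09,GM10}. They proved that optimal colorings are SE when $k=2$ or $k\ge n-2$, and that in general they are 3-SE but need not be 4-SE. For unweighted graphs, Carosi, Fioravanti, Gual\`a and Monaco \cite{CFGM} showed that optimal colorings are 5-SE and 1-LSE, and that they are SE if the girth is at least $(n+3)/2$ or the maximum degree is at most $2k-1$. They asked about $q$-SE for non-constant $q$ and about $x$-LSE for $x>1$, and conjectured that optimal colorings of unweighted graphs are always SE. The bound 5 was later raised to 7 \cite{Gar}. A proof of the conjecture has been claimed (see \cite{PRM}), but Gogoi \cite{Gog} has since given explicit counterexamples for every $k\ge3$.

For fixed $k\ge3$, the classes on which these results provide an SE contain a vanishing fraction of all graphs. On a typical graph, they protect a coloring only against cliques and against coalitions of at most seven players.

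\smallskip
\noindent{\bf Our results.} We show that there is a constant $k_0$ such that, for every fixed $k\ge k_0$, the fraction of graphs on $n$ labeled nodes that have an SE tends to one as $n\to\infty$ (Corollary~\ref{cor:main}). For these $k$, the two questions of \cite{CFGM} therefore have a positive answer on almost all graphs. The result is a special case of Theorem~\ref{thm:main}, which allows independent weights from any non-constant distribution on $[0,1]$ symmetric about $1/2$, with $k_0$ depending on the distribution. The theorem gives at least $2^n$ non-optimal SE. It says nothing about small $k$ or about worst-case graphs.

We do not obtain the equilibrium by maximizing a potential. In Sections~\ref{sec:planted} and~\ref{sec:candidate} we use the second moment method to find a balanced coloring in which every player prefers its color by a clear margin. In Section~\ref{sec:single} we study what one color class can become in a profitable deviation. If it changes but remains close to an old class, it must be smaller than that class. If it is far from all old classes, it must be smaller than average, after a correction for how well off its members were. These requirements cannot be met by all the classes of a partition (Section~\ref{sec:main}).

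Although better colorings exist, a large coalition cannot reach them. The reason is that making \emph{each} of $\Theta(n)$ players gain is less likely than making them gain \emph{in total}, by a factor of $(\ln k)^{\Omega(1)}$ per player. Our colorings are so close to optimal that only a constant factor per player is available.

The proofs of some auxiliary facts are given in Appendix~A.

\smallskip
\noindent{\bf Further related work.} Nash equilibria of the game are studied in \cite{KPR}, and the quality of its strong equilibria in \cite{FF,GM10}.

The closest probabilistic results concern two colors and single deviators. Building on Gamarnik and Li \cite{GL}, Minzer, Sah and Sawhney \cite{MSS} found bisections of $G(n,1/2)$ in which every node prefers its side by $\Omega(\sqrt n)$. Dandi, Gamarnik and Zdeborov\'a \cite{DGZ} obtained this for all but $o(n)$ nodes and for many weight distributions, using Lindeberg's method. Both papers have numerical components. We follow \cite{MSS} in combining a precise second moment bound with a small modification of the graph.

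We also borrow the row-by-row treatment of overlap matrices from Achlioptas and Naor \cite{AN}, the transfer from a planted model from Achlioptas and Coja-Oghlan \cite{AC}, and a coupling from Marton \cite{Mar}. That symmetric constraints simplify second moments is known from the symmetric perceptron \cite{APZ}.

\section{Preliminaries}\label{sec:prelim}

Let $V=\{1,\dots,n\}$, and let $w_{uv}\ge0$ be the weight of the pair $\{u,v\}$, with weight zero for a missing edge. The \emph{cost} of a player in a coloring is the weight of its edges to players of its own color, so utility rises exactly when cost falls. A \emph{strong improvement} is a move to a different coloring in which every player that changed color has strictly smaller cost. A coloring is an SE if and only if it admits no strong improvement.

Let $\nu$ be a distribution on $[0,1]$ that is symmetric about $1/2$ and has positive variance. In the random instance $G(n,\nu)$ the weights are independent with law $\nu$. If $\nu$ is uniform on $\{0,1\}$, this is a uniformly random unweighted graph. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$.

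Put $\rho=1/(2\sqrt{\operatorname{Var}\nu})\ge1$. We describe the instance by the symmetric matrix $W$ with zero diagonal and $W_{uv}=\rho(1-2w_{uv})$. Its off-diagonal entries are symmetric random variables in $[-\rho,\rho]$ with variance one. For any matrix $N$ we write $N(S,T)=\sum_{u\in S,v\in T}N_{uv}$, and $\ip\cdot\cdot$ and $\|\cdot\|$ denote the entrywise inner product and norm. Define
\[
c(v,S)=\rho|S|-W(v,S).
\]
A player $v$ whose color class is $S$ has cost $(c(v,S)-\rho)/(2\rho)$, so players compare classes by $c$.

\smallskip
\noindent{\bf Parameters.} We first choose $\eps>0$ small in terms of $\rho$, then choose $k$ large in terms of $\rho$ and $\eps$, and finally let $n\to\infty$. Asymptotic notation refers to $n$, and its constants may depend on $\nu$, $\eps$ and $k$. Fix $\gamma\in\{10,11\}$ and put
\[
L=\ln k,\quad a=\sqrt{L-\gamma},\quad m=\lfloor n/k\rfloor,\quad \theta=a\sqrt m,\quad \beta=\ln^2n .
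\]
Let $h(p)=p\ln(e/p)$, with $h(0)=0$. We write $x\lesssim y$ for $x\le y\exp(O(\ln^8n))$.

\smallskip
\noindent{\bf Standard tools.} A set of size $r$ has at most $(er/s)^s$ subsets of size at most $s\le r$. We also use the following three facts.
\begin{itemize}
\item \emph{Hoeffding's inequality.} For independent $W_e\in[-\rho,\rho]$, the sum $\sum c_eW_e$ exceeds its mean by $t\ge0$ with probability at most $\exp(-t^2/(2\rho^2\sum c_e^2))$. For the sum $W(S,T)$ we have $\sum c_e^2\le2|S||T|$.
\item \emph{The Berry--Esseen theorem.} If $r$ such variables have variances at least $1/2$, the distribution function of their sum is within $O(r^{-1/2})$ of the normal one with the same mean and variance.
\item \emph{Anderson's inequality} \cite{And}. If $F\ge0$ is even and log-concave and $\xi$ is a centered Gaussian vector, then $\E F(\xi+x)\le\E F(\xi)$ for every $x$.
\end{itemize}
Two properties of $W$ complete the list. Their proofs are in the appendix.

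\begin{proposition}\label{prop:basic}
(i) W.h.p., for all $1\le s\le n$ and all $S,T\subseteq V$ of size at most $s$,
\[
|W(S,T)|\le4\rho\,s^{3/2}\sqrt{\ln(en/s)} .
\]
(ii) Suppose that the law of $W'$ has relative entropy at most $K$ with respect to the law of $W$. Then $W$ and $W'$ can be coupled so that $\E\sum_vd_v^2\le3nK+n$, where $d_v=|\{u:W_{uv}\ne W'_{uv}\}|$.
\end{proposition}

\section{Planted colorings}\label{sec:planted}

In this section we give a score to each balanced coloring and estimate the first two moments of the average score.

Let $V^\circ=\{1,\dots,km\}$. A \emph{template} is a map $\sigma:V^\circ\to[k]$ whose classes $V_1,\dots,V_k$ all have size $m$. The set $\mathcal T$ of templates has size $e^{Ln+o(n)}$. Let $X=X_\sigma$ be the $n\times k$ matrix with columns $x_i=(\ind_{V_i}-\ind_{V^\circ}/k)/\sqrt m$. Then $X^\top X=\Pi$, the orthogonal projection of $\mathbb R^k$ onto the vectors with zero sum. Let $M=M_\sigma=2\theta XX^\top$, so that $\|M/2\|^2=\theta^2(k-1)$. For $u,v\in V^\circ$,
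\begin{equation}\label{eq:M}
M_{uv}=\frac{2a}{\sqrt m}\Big(\ind[\sigma(u)=\sigma(v)]-\frac1k\Big),\qquad
(MX)_{vl}=2a\Big(\ind[\sigma(v)=l]-\frac1k\Big).
\end{equation}

We look for a template such that $W$ resembles $M$ plus noise, and the noise does not overturn any player's preference. Put $\omega_{ii}=5\rho$ and $\omega_{il}=\frac32\sqrt L$ for $l\ne i$. For $\xi\in\mathbb R^k$, define
\[
\psi_i(\xi)=\prod_{l=1}^k\frac1{(1+e^{\beta(\xi_l-\omega_{il})})(1+e^{-\beta(\xi_l+\omega_{il})})}.
\]
This is a smooth version of the indicator of the box $\{|\xi_l|<\omega_{il}\text{ for all }l\}$. It is even, log-concave and at most one. Let $\kappa=\E\psi_i(\xi)$ for $\xi\sim\mathcal N(0,\Pi)$, which does not depend on $i$. As $n\to\infty$, $\kappa$ tends to a limit of at least $1-2e^{-25\rho^2/2}-2k^{-1/8}$. Hence
\begin{equation}\label{eq:kappa}
\kappa\ge\exp\big(-1/(1000\rho^2)\big).
\end{equation}
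For an $n\times n$ matrix $N$ and $U\subseteq V$, let $\Psi^U_\sigma(N)=\prod_{v\in V^\circ\setminus U}\psi_{\sigma(v)}((NX)_v)$, where $(NX)_v$ is row $v$ of $NX$. Write $\Psi_\sigma=\Psi^\emptyset_\sigma$. The \emph{score} of $\sigma$ is
\[
f_\sigma(W)=\kappa^{-km}\exp\big(\ip{M}{W}/2-\theta^2(k-1)\big)\,\Psi_\sigma(W-M).
\]
All our moment estimates come from the next lemma, which is proved in the appendix by comparison with a Gaussian matrix.

\begin{lemma}\label{lem:gauss}
Let $\sigma,\tau\in\mathcal T$, let $U\subseteq V$, and let $H$ be a symmetric matrix with entries $O(n^{-1/2})$. Then:
\begin{enumerate}
\item[(i)] $\E[e^{\ip HW}\Psi^U_\sigma(W-M_\sigma)]\lesssim e^{\|H\|^2}\kappa^{|V^\circ\setminus U|}$, and $\gtrsim$ also holds if $H=M_\sigma/2$;
\item[(ii)] $\E[e^{\ip HW}\Psi_\sigma(W-M_\sigma)\Psi_\tau(W-M_\tau)]\lesssim e^{\|H\|^2}\kappa^{2km}\exp(m\|X_\sigma^\top X_\tau\|^2)$.
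\end{enumerate}
\end{lemma}

Let $P_\sigma$ be the law of $W$ reweighted in proportion to $\exp(\ip MW/2)=\exp(\sum_{u<v}M_{uv}W_{uv})$. Under $P_\sigma$ the entries above the diagonal are still independent. Since $\ln\E e^{tW_{uv}}=t^2/2+O(t^4)$, the entry $W_{uv}$ now has mean $M_{uv}+O(n^{-3/2})$ and variance $1+o(1)$, and
\begin{equation}\label{eq:mgf}
\ln\E_{P_\sigma}e^{t(W_{uv}-M_{uv})}=t^2/2+O(n^{-2})\qquad\text{for }t=O(n^{-1/2}).
\end{equation}
Call $v\in V^\circ$ \emph{wild} if $|((W-M)X)_{vl}|>\omega_{\sigma(v)l}+1$ for some $l$. An entry is \emph{inside} $U$ if both its indices lie in $U$.

\begin{lemma}\label{lem:first}
For every template $\sigma$ we have $\E f_\sigma\gtrsim1$, and the following hold.
\begin{enumerate}
\item[(i)] If $J$ is symmetric with entries $O(1/n)$ and $\|J\|\le1$, then
\[
\E\big[f_\sigma\ind\{\ip J{W-M}>\sqrt m/k\}\big]\lesssim e^{-m/(4k^2)}.
\]
\item[(ii)] $\E[f_\sigma\ind\{\text{at least $\ln^7n$ nodes are wild}\}]\le\exp(-\frac12\ln^9n)$.
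\item[(iii)] Suppose that an event $\mathcal E$ has $P_\sigma$-probability at most $\pi$ conditionally on any values of the entries not inside $U$. Then $\E[f_\sigma\ind_{\mathcal E}]\lesssim\pi\kappa^{-|U|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every claim uses Lemma~\ref{lem:gauss}(i), and $\E f_\sigma\gtrsim1$ is immediate from it. For (i), take $H=M/2+tJ$ with $t=\sqrt m/(2k)$. This gives $\E[f_\sigma e^{t\ip J{W-M}}]\lesssim e^{t^2}$, and Markov's inequality applies.

For (ii), let $b=\lceil\ln^7n\rceil$. If $U$ consists of $b$ wild nodes, then $\Psi_\sigma\le e^{-\beta b}\Psi_\sigma^U$. Summing over $U$ shows that the expectation is $\lesssim(ne^{-\beta}/\kappa)^b$.

For (iii), use $\Psi_\sigma\le\Psi^U_\sigma$. The factor $\Psi^U_\sigma(W-M)$ involves no entry inside $U$, so by conditioning under $P_\sigma$ we may replace $\ind_{\mathcal E}$ by $\pi$. \qed
\end{proof}

To control the second moment we truncate the score. Put
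\[
\hat f_\sigma=f_\sigma\cdot\ind\{x_i^\top Wx_i\le2\theta\text{ for all }i\},\qquad
Z=\frac1{|\mathcal T|}\sum_{\sigma\in\mathcal T}\hat f_\sigma .
\]
We need two elementary inequalities, which are checked in the appendix. The second will be used in Section~\ref{sec:single}.

\begin{lemma}\label{lem:elem}
(i) If $p$ is a probability vector on $[k]$ and $r=\sum_j(p_j-1/k)^2$, then $\sum_jp_j\ln(kp_j)\ge2(L-8)\,r/(1+r)$.

(ii) If $0\le p\le1-\eps/3$, then $h(p)+5\rho\sqrt L\,p\sqrt{h(p)}\le Lp(1-p)+p+1/k$.
\end{lemma}

\begin{proposition}\label{prop:second}
$\E Z\gtrsim1$ and $\E Z^2\lesssim1$.
\end{proposition}

\begin{proof}
We have $x_i^\top Mx_i=2\theta-2\theta/k$. By Lemma~\ref{lem:first}(i) with $J=x_ix_i^\top$, the truncation removes only $e^{-\Omega(n)}$ from $\E f_\sigma$. Thus $\E Z\gtrsim1$.

Fix templates $\sigma$ and $\tau$, and let $y_j$ be the columns of $X_\tau$. Their \emph{overlap} $A_{ij}=|\sigma^{-1}(i)\cap\tau^{-1}(j)|/m$ is doubly stochastic, and $C=X_\sigma^\top X_\tau$ has entries $A_{ij}-1/k$. Put
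\[
r_i=\sum_jC_{ij}^2,\quad r'_j=\sum_iC_{ij}^2,\quad s_i=\frac{r_i}{1+r_i},\quad s'_j=\frac{r'_j}{1+r'_j}.
\]
Bound the indicator of $x_i^\top Wx_i\le2\theta$ by $\exp(\theta s_i(2\theta-x_i^\top Wx_i))$, and do the same for $y_j$ with $s'_j$. Lemma~\ref{lem:gauss}(ii) gives
\begin{equation}\label{eq:pair}
\E[\hat f_\sigma\hat f_\tau]\lesssim\exp\Big(\|H\|^2+2\theta^2\sum_i(s_i+s'_i)-2\theta^2(k-1)+m\|C\|^2\Big),
\end{equation}
where $H=\theta\sum_i(1-s_i)x_ix_i^\top+\theta\sum_j(1-s'_j)y_jy_j^\top$. Expand $\|H\|^2$ and bound each product of two coefficients by the mean of their squares. Since $\sum_l\Pi_{il}^2=1-1/k$,
\[
\|H\|^2\le\theta^2\sum_i\Big(1-\frac1k+r_i\Big)(1-s_i)^2+\theta^2\sum_j\Big(1-\frac1k+r'_j\Big)(1-s'_j)^2 .
\]
So the exponent in \eqref{eq:pair} is bounded by a sum of one term per row and one per column. As $(1+r_i)(1-s_i)=1$ and $r_i\le1$, the term of row $i$ is
\begin{multline*}
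\theta^2\Big[\Big(1-\frac1k+r_i\Big)(1-s_i)^2+2s_i-1+\frac1k\Big]+\frac{mr_i}2\\
\le\theta^2\Big(1+\frac2k\Big)s_i+ms_i\le m(L-8)s_i .
\end{multline*}
Applying Lemma~\ref{lem:elem}(i) to every row and every column of $A$, we obtain
\[
\E[\hat f_\sigma\hat f_\tau]\lesssim e^{mI(A)},\qquad I(A)=\sum_{i,j}A_{ij}\ln(kA_{ij}).
\]
By Stirling's formula, the fraction of pairs of templates with overlap $A$ is at most $n^{O(1)}e^{-mI(A)}$. There are $n^{O(1)}$ possible overlaps, so $\E Z^2\lesssim1$. \qed
\end{proof}

\section{The existence of a candidate equilibrium}\label{sec:candidate}

We now turn the moment estimates into a coloring of a typical instance. Call a set $\mathcal E$ of pairs $(W,\sigma)$ \emph{rare} if
\[
\frac1{|\mathcal T|}\sum_\sigma\E\big[f_\sigma(W)\,\ind\{(W,\sigma)\in\mathcal E\}\big]\le e^{-\Omega(n)} .
\]
A \emph{completion} of $\sigma$ consists of a set $B\supseteq V\setminus V^\circ$ with $|B|\le n^{0.03}$ and a coloring $\sigma^*$ of $V$ that agrees with $\sigma$ outside $B$. We denote the classes of $\sigma^*$ by $V^*_i$. A template has $e^{o(n)}$ completions.

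From now on $N=W-M_\sigma$. Put $z_v=N(v,V_{\sigma(v)})/\sqrt m$ for $v\in V^\circ$, and $z_v=0$ otherwise. This number measures how well off $v$ is. We write $z(S)=\sum_{v\in S}z_v$, and note that always $|z_v|=O(\sqrt n)$.

\begin{proposition}\label{prop:cand}
One can choose a random template $\sigma$ jointly with $W$ so that, for each rare $\mathcal E$, w.h.p.\ $(W,\sigma)\notin\mathcal E$. Moreover, w.h.p.\ $\sigma$ has a completion $(B,\sigma^*)$ such that:
\begin{enumerate}
\item[(i)] for $v\in V_i^*$ and $j\ne i$, the margin $c(v,V_j^*)-c(v,V^*_i)$ is at least $n^{0.04}/2$, and it is at least $0.3\sqrt{mL}$ if $v\notin B$;
\item[(ii)] $\sum_{v\in T}|z_v|\le8\rho|T|+5m/k$ for all $T\subseteq V$, and $|z(V_i)|\le m/k$ for all $i$;
\item[(iii)] $N(T,T)\le m^{3/2}\big(5\rho\,p\sqrt{h(p)}+k^{-2}\big)$ whenever $T\subseteq V_i$ and $|T|=pm$;
\item[(iv)] $\ln f_\sigma(W)\le(a^2+1)n$.
\end{enumerate}
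\end{proposition}

\begin{proof}
\emph{Construction.} Let $Q$ be the law of $W$, and let $W^1$ have density $Z/\E Z$ with respect to $Q$. By Jensen's inequality and Proposition~\ref{prop:second}, its relative entropy is at most $\ln(\E Z^2/(\E Z)^2)=O(\ln^8n)$. Couple $W^1$ with $W^2\sim Q$ as in Proposition~\ref{prop:basic}(ii). Then w.h.p.\ $\sum_vd_v^2\le n\ln^9n$.

Obtain $W\sim Q$ from $W^2$ by resampling the weight of each pair independently with probability $n^{-2/3}$. Given all this, choose $\sigma$ with probability $\hat f_\sigma(W^1)/(|\mathcal T|Z(W^1))$. W.h.p.\ every node lies in at most $2n^{1/3}$ resampled pairs, and at least $n^{0.33}$ of them lead to each class $V_i$.

\smallskip
\emph{Rare events and (iv).} W.h.p.\ $Z(W^1)\ge\E Z/n$, and $W$ differs from $W^1$ in $O(n^{4/3})$ entries. Changing one entry changes $\ln f_\tau$ by $O(\beta/\sqrt n)$. So in this case $f_\tau(W^1)=e^{o(n)}f_\tau(W)$ uniformly over all templates $\tau$, and the conditional probability of $\sigma=\tau$ is at most $e^{o(n)}f_\tau(W)/|\mathcal T|$. This proves the claim on rare events. It also proves (iv), because the truncation and \eqref{eq:kappa} give
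\[
\ln f_\sigma(W^1)\le\theta^2(k+1)+km\ln(1/\kappa)\le(a^2+1/2)n .
\]

\smallskip
\emph{Property (i).} Let $B$ consist of $V\setminus V^\circ$, the nodes that are wild for $(W^1,\sigma)$, and the nodes with $d_v>n^{0.49}$. The pair $(W^1,\sigma)$ has density $\hat f_\sigma/\E Z$ with respect to $Q$ times the uniform law. By Lemma~\ref{lem:first}(ii), w.h.p.\ fewer than $\ln^7n$ nodes are wild. Hence w.h.p.\ $|B|\le n^{0.03}$.

For $v\notin B$, row $v$ of $W$ differs from that of $W^1$ in $o(\sqrt n)$ entries. Therefore
\begin{equation}\label{eq:box}
|(NX)_{vl}|\le\omega_{\sigma(v)l}+2\qquad\text{for all }l .
\end{equation}
If $\sigma(v)=i\ne j$, then \eqref{eq:M} and \eqref{eq:box} give
\[
W(v,V_i)-W(v,V_j)\ge\sqrt m\Big(2a-5\rho-\tfrac32\sqrt L-4\Big)\ge\sqrt{mL}/3 .
\]
For the nodes of $B$, condition on everything except the resampled values. This determines $B$. By the Berry--Esseen theorem, for $v\in B$ and $i\ne j$, the event $|W(v,V_i)-W(v,V_j)|\le n^{0.04}$ has probability $O(n^{0.04-0.165})$. There are $O(n^{0.03})$ such events, so w.h.p.\ none occurs. For $v\in B$, let $\sigma^*(v)$ be the color $i$ that maximizes $W(v,V_i)$. Since $c(v,V_i^*)=\rho m-W(v,V_i)+O(n^{0.03})$, property (i) follows.

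\smallskip
\emph{Property (ii).} Let $\zeta_v=W(v,V^\circ)/(k\sqrt m)$. Since $M(v,V^\circ)=0$, we have $z_v=(NX)_{v\sigma(v)}+\zeta_v$ on $V^\circ$. For $v\notin B$, \eqref{eq:box} gives $|z_v|\le5\rho+2+|\zeta_v|\le8\rho+\zeta_v^4$. Two rows of $W$ share only one weight, so any two of the $\zeta_v$ converge, with all joint moments, to independent $\mathcal N(0,1/k)$ variables. By Chebyshev's inequality, w.h.p.\ $\sum_v\zeta_v^4\le4m/k$. The nodes of $B$ contribute $o(n)$ to $\sum_v|z_v|$, which proves the first bound. The failure of the second bound is rare, by Lemma~\ref{lem:first}(i) with $J=\pm\ind_{V_i}\ind_{V_i}^\top/m$.

\smallskip
\emph{Property (iii).} For $p<k^{-2}$, use $N(T,T)\le W(T,T)$ and Proposition~\ref{prop:basic}(i). Let $p\ge k^{-2}$. Under $P_\sigma$ the mean of $N(T,T)$ is $O(\sqrt n)$, so by Hoeffding's inequality a given $T$ fails with probability at most $e^{-4mh(p)}$. There are at most $ke^{mh(p)}$ sets $T$ of this size, and $\kappa^{-|T|}\le e^{mh(p)}$. By Lemma~\ref{lem:first}(iii) with $U=T$, a failure is rare. \qed
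\end{proof}

\section{Deviations towards a single color}\label{sec:single}

Let $\sigma$, $B$ and $\sigma^*$ be as in Proposition~\ref{prop:cand}. We say that $S\subseteq V$ is \emph{$j$-admissible} if
\[
c(v,S)<c(v,V^*_{\sigma^*(v)})\qquad\text{for every }v\in S\setminus V_j^* .
\]
After a strong improvement from $\sigma^*$, the class of color $j$ is $j$-admissible. Nothing is required of the nodes that already had color $j$. This matters: a whole class may change its color and, in doing so, absorb players who lose by it.

We first consider admissible sets that are close to an old class, possibly of another color.

\begin{lemma}\label{lem:near}
W.h.p.\ the following holds for all $i$, $j$ and all $j$-admissible sets $S$ with $s:=|S\triangle V_i^*|\le\eps m$. Either $i=j$ and $s=0$, or
\[
|V_i^*|-|S|>8s/\sqrt m .
\]
\end{lemma}

\begin{proof}
Suppose that $S$ is a counterexample. Let $R=S\setminus V_i^*$ and $D=V_i^*\setminus S$, so that $s=|R|+|D|$ and $|D|-|R|\le8s/\sqrt m$. With $Y_v=W(v,R)-W(v,D)$, we have
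\begin{equation}\label{eq:Y}
c(v,S)=c(v,V_i^*)-\rho(|D|-|R|)-Y_v .
\end{equation}
Put $F=R\setminus(B\cup V_j^*)$. Admissibility and Proposition~\ref{prop:cand}(i) give
\begin{equation}\label{eq:F}
Y_v>0.3\sqrt{mL}-8\rho\eps\sqrt m\ge\sqrt{mL}/4\qquad\text{for all }v\in F .
\end{equation}

\emph{Case 1: $i=j$.} Here $s\ge1$, and $|R|\ge s/3$ because $|D|-|R|\le s/3$. If $|R|\le2|B|$, then $s\le6n^{0.03}$. By \eqref{eq:Y}, no $v\in R$ can then overcome its margin of $n^{0.04}/2$, a contradiction. Otherwise $|F|\ge s/6$. Summing \eqref{eq:F} and using Proposition~\ref{prop:basic}(i), we get
\[
s\sqrt{mL}/24\le W(F,R)-W(F,D)\le8\rho s\sqrt{s\ln(en/s)}\le8\rho s\sqrt{2\eps mL},
\]
which is false for small $\eps$.

For $i\ne j$ we show that a rare event occurs. We fix $\sigma$ and take a union bound over the completion and over $i,j,R,D$. Apart from $F$, these are determined by the completion, the two colors and the sets $D$, $R\cap V_j^*$ and $R\cap B$. This gives at most $e^{2h(\eps)m+o(n)}$ choices. Each event below depends only on entries inside $U=V_i^*\cup R$. Since $|U|\le2m$, the factor $\kappa^{-|U|}$ in Lemma~\ref{lem:first}(iii) is at most $e^{m/(500\rho^2)}$.

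\smallskip
\emph{Case 2: $i\ne j$ and $|F|>\eps m/L$.} Put $x=|F|L/\eps>m$. There are at most $e^{2L|F|}=e^{2\eps x}$ sets $F$ of a given size. Under $P_\sigma$, the sum $\sum_{v\in F}Y_v$ has mean at most $2\eps|F|\sqrt{mL}$, and its squared coefficients add up to at most $2|F|\eps m$. By \eqref{eq:F}, it must exceed its mean by $|F|\sqrt{mL}/5$. Hoeffding's inequality bounds the probability of this by $e^{-x/(100\rho^2)}$. For each size of $F$, the total is at most
\[
\exp\Big(-x\Big(\frac1{100\rho^2}-\frac1{500\rho^2}-2\eps-2h(\eps)\Big)+o(n)\Big)=e^{-\Omega(n)} .
\]

\emph{Case 3: $i\ne j$ and $|F|\le\eps m/L$.} There are at most $e^{2\eps m}$ choices of $F$. The set $V_i\setminus(B\cup D)$ has at least $m/2$ nodes and is contained in $S\setminus V_j^*$. By \eqref{eq:Y}, each of its nodes satisfies $Y_v>-\rho(|D|-|R|)$. These events involve disjoint sets of entries, so they are independent under $P_\sigma$.

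We claim that each has probability at most $2/3$. We have $M_{vu}<0$ for $u\in R\setminus B$ and $M_{vu}>0$ for $u\in D\setminus B$. Reweighting these entries therefore makes $Y_v$ stochastically smaller. Reweighting the entries with $u\in B$ changes the probability by $O(|B|/\sqrt n)=o(1)$. So it suffices to prove the bound $0.6$ under the original law, where $Y_v$ is a sum of $s$ independent symmetric variables. If $|D|\le|R|$, symmetry gives the bound $1/2$. Otherwise $s\ge\sqrt m/8$, and the threshold is at least $-8\rho\sqrt\eps\sqrt s$. The Berry--Esseen theorem then gives the bound $0.6$ for small $\eps$.

The total in this case is at most $(2/3)^{m/2}\exp((2\eps+2h(\eps)+1/500)m+o(n))$, which is $e^{-\Omega(n)}$. \qed
\end{proof}

For the remaining sets we use a corrected size,
\[
\Phi(S)=\frac{\rho(|S|-m)}{\sqrt m}+\frac{z(S)}m .
\]
The second term accounts for the fact that a class attracts badly-off players more easily.

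\begin{lemma}\label{lem:far}
W.h.p.\ the following holds for all $j$. If $S$ is $j$-admissible, $\big||S|-m\big|\le n^{0.8}$, and $|S\triangle V_i^*|>\eps m$ for every $i$, then $\Phi(S)\le-1/a$.
\end{lemma}

\begin{proof}
Suppose that such a set has $\Phi(S)>-1/a$. Let $p_i=|S\cap V_i|/m$. Then $\sum_ip_i=1+o(1)$ and $p_i\le1-\eps/3$ for all $i$. Put $R=S\setminus(V_j\cup B)$, and
\[
\Delta=\sum_{i\ne j}p_i(1-p_i),\qquad \delta=p_j(1-p_j),\qquad \Sigma=\sum_{i\ne j}p_i\sqrt{h(p_i)} .
\]
For $v\in R\cap V_i$, admissibility gives $W(v,S)>W(v,V_i)+\rho(|S|-m)-O(n^{0.03})$. By \eqref{eq:M}, $M(v,V_i)-M(v,S)=(2a(1-p_i)+o(1))\sqrt m$. Together with $\Phi(S)>-1/a$, this implies $G_v\ge b_v$, where
\begin{align*}
G_v&=N(v,S\setminus V_i)/\sqrt m,\\
b_v&=2a(1-p_i)+z_v-z(S)/m-N(v,S\cap V_i)/\sqrt m-2/a .
\end{align*}
Now regard $\sigma$, $B$, $j$ and $S$ as fixed. Let $\mathcal E$ be the event that (ii) and (iii) of Proposition~\ref{prop:cand} hold and that $G_v\ge b_v$ for all $v\in R$. We show that the union of these events is rare.

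Work under $P_\sigma$, and condition on all entries that are not inside $S$ and on all entries inside the classes $V_i$. This determines the $b_v$ and whether (ii) and (iii) hold, and it does not affect the joint law of the $G_v$. We may assume that (ii) and (iii) do hold.

\smallskip
\emph{The total gain.} By (ii),
\begin{align*}
\sum_{v\in R}\big(z_v-z(S)/m\big)&=p_j\,z(R)-(1-p_j)\,z(S\setminus R)+o(m)\\
&\ge-(16\rho\delta+5/k+o(1))\,m .
\end{align*}
Applying (iii) to the sets $S\cap V_i$, and noting that the nodes of $B$ contribute $o(m)$, we obtain
\[
\sum_{v\in R}b_v\ge m\,(2a\Delta-16\rho\delta-5\rho\Sigma-3/a).
\]
In $\sum_{v\in R}G_v$, a pair of nodes of $R$ from different classes has coefficient $2/\sqrt m$, and a pair in $R\times(S\cap V_j)$ has coefficient $1/\sqrt m$. Only $o(m^2)$ other pairs occur. Up to $o(m)$, the squared coefficients therefore add up to
\[
m\Big(2(1-p_j)^2-2\sum_{i\ne j}p_i^2+\delta\Big)=m(2\Delta-\delta)+o(m).
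\]
Let $\Lambda$ be the conditional expectation of $\exp(a\sum_{v\in R}(G_v-b_v))$. By \eqref{eq:mgf},
\begin{align*}
\frac{\ln\Lambda}m&\le-a^2\Delta-\delta\Big(\frac{a^2}2-16\rho a\Big)+5\rho a\Sigma+3+o(1)\\
&\le-L\Delta+5\rho\sqrt L\,\Sigma+14+o(1)\\
&\le-\sum_{i=1}^kh(p_i)+17+o(1).
\end{align*}
The last step uses Lemma~\ref{lem:elem}(ii) for $i\ne j$, and $h(p_j)\le1$.

\smallskip
\emph{The individual gains.} Reweight the conditional law in proportion to $\exp(a\sum_{v\in R}G_v)$, and denote the new expectation by $\E'$. The unconditioned entries remain independent, with variances $1+o(1)$. The conditional probability of $\mathcal E$ equals
\[
\Lambda\cdot\E'\prod_{v\in R}e^{-a(G_v-b_v)}\ind\{G_v\ge b_v\}.
\]
Split the colors into two groups, each containing at least $\eps m/4$ nodes of $S\setminus B$. To do so, take as one group a single color with $p_i\ge\eps/3$ if there is one, and otherwise collect colors until their total first reaches $\eps/3$. Let $R_1$ and $R_2$ be the two resulting parts of $S\setminus B$, where the group of $R_1$ does not contain $j$. Then $R_1\subseteq R$.

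Every factor in the product is at most one, so we keep only those with $v\in R_1$. Condition on all entries except those between $R_1$ and $R_2$. The variables $G_v$, $v\in R_1$, become independent, with variances at least $\eps/4-o(1)$. By the Berry--Esseen theorem, each falls in any given interval of length $1/a$ with probability at most $1/(a\sqrt\eps)$. So each factor has expectation at most $\sum_{l\ge0}e^{-l}/(a\sqrt\eps)\le2/(a\sqrt\eps)$. The conditional probability of $\mathcal E$ is thus at most $\Lambda\,(2/(a\sqrt\eps))^{\eps m/4}$.

\smallskip
Finally, apply Lemma~\ref{lem:first}(iii) with $U=S$, where $\kappa^{-|S|}\le e^m$. There are $e^{o(n)}$ choices of $B$, $j$ and $(p_i)$, and then at most $2^k\exp(m\sum_ih(p_i))$ choices of $S$. The total is at most
\[
e^{18m+o(n)}\Big(\frac2{a\sqrt\eps}\Big)^{\eps m/4}.
\]
This is $e^{-\Omega(n)}$ for large $k$, since $a$ grows with $k$ and $\eps$ does not depend on $k$. \qed
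\end{proof}

\section{Existence of SE for almost all graphs}\label{sec:main}

Adding up the two lemmas over all colors gives our main result.

\begin{theorem}\label{thm:main}
Let $\nu$ be a distribution on $[0,1]$ that is symmetric about $1/2$ and has positive variance. There is $k_0=k_0(\nu)$ such that, for every fixed $k\ge k_0$, w.h.p.\ the max $k$-cut game on $G(n,\nu)$ has an SE. In fact, w.h.p.\ it has at least $2^n$ SE that are not optimal colorings.
\end{theorem}

\begin{proof}
Assume the conclusions of Propositions~\ref{prop:basic}(i) and~\ref{prop:cand} and of Lemmas~\ref{lem:near} and~\ref{lem:far}. Suppose that a strong improvement from $\sigma^*$ leads to classes $S_1,\dots,S_k$. Each $S_j$ is $j$-admissible.

First we bound the sizes. If $|S_j|\ge m+2n^{0.76}$, then $S_j\setminus V_j^*$ has at least $n^{0.76}$ nodes, and each of them satisfies $W(v,S_j)-W(v,V^*_{\sigma^*(v)})>n^{0.76}$. But these differences add up to $O(n^{3/2})$ by Proposition~\ref{prop:basic}(i). So no class is this large. As the sizes add up to $n$, all of them are within $n^{0.8}$ of $m$.

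Call a color $j$ \emph{near} if $s_j:=|S_j\triangle V^*_{i(j)}|\le\eps m$ for some $i(j)$, and \emph{far} otherwise. The map $j\mapsto i(j)$ is injective on near colors, because the $S_j$ are disjoint. Extend it to a permutation of $[k]$. Since $(S_j)$ and $(V_i^*)$ both partition $V$,
\begin{equation}\label{eq:zero}
\sum_j\big(\Phi(S_j)-\Phi(V^*_{i(j)})\big)=0 .
\end{equation}
By Lemma~\ref{lem:near}, the term of a near color is at most
\[
-\frac{8\rho s_j}m+\frac1m\sum_{v\in S_j\triangle V^*_{i(j)}}|z_v| .
\]
The sets $S_j\setminus V^*_{i(j)}$ are pairwise disjoint, and so are the sets $V^*_{i(j)}\setminus S_j$. Proposition~\ref{prop:cand}(ii), applied to the two unions, shows that the near colors contribute at most $10/k$ to \eqref{eq:zero}. It also gives $\Phi(V_i^*)\ge-2/k$ for all $i$. Hence, by Lemma~\ref{lem:far}, each far color contributes at most $2/k-1/a$. Since $1/a>12/k$, there is no far color.

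Now Lemma~\ref{lem:near} gives $|S_j|\le|V^*_{i(j)}|$ for every $j$, and equality must hold throughout. By the same lemma, $S_j=V_j^*$ for every $j$. So nobody changed color, a contradiction. Thus w.h.p.\ $\sigma^*$ is an SE.

Next we compare cut-values. By \eqref{eq:M} and Proposition~\ref{prop:cand}(ii), the monochromatic edges of $\sigma^*$ have total weight
\[
\frac{km^2}4-\frac{m^{3/2}}{4\rho}\big(2a(k-1)+\eta\big),\qquad|\eta|\le1+o(1).
\]
The values of $a$ for $\gamma=10$ and $\gamma=11$ differ by at least $1/(2\sqrt L)$. The construction with $\gamma=10$ therefore shows that w.h.p.\ the SE obtained with $\gamma=11$ is not optimal.

Finally, take $\gamma=11$. Consider the pairs $(W,\sigma)$ such that $W$ has fewer than $2^n$ non-optimal SE, one of these is a completion of $\sigma$, and $\ln f_\sigma(W)\le(a^2+1)n$. For each $W$, at most $2^ne^{o(n)}$ templates qualify. Since
\[
2^ne^{o(n)}e^{(a^2+1)n}/|\mathcal T|=e^{(\ln2-10)n+o(n)},
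\]
this set of pairs is rare. By Proposition~\ref{prop:cand}, w.h.p.\ our pair lies outside it while satisfying its last two conditions. So w.h.p.\ there are at least $2^n$ non-optimal SE. \qed
\end{proof}

Taking $\nu$ uniform on $\{0,1\}$ gives the unweighted case.

\begin{corollary}\label{cor:main}
There is an absolute constant $k_0$ such that, for every fixed $k\ge k_0$, all but a $o(1)$ fraction of the unweighted graphs on $n$ labeled nodes have an SE. In particular, they have a $q$-SE for every $q$ and an $x$-LSE for every $x$.
\end{corollary}

\section{Conclusions and future work}

We have shown that, once the number of colors is a large enough constant, a typical instance of the max $k$-cut game has exponentially many colorings that resist all coalitions. This holds for unweighted graphs and for independent bounded weights with a symmetric law.

Our $k_0$ is enormous, because the factor gained per player in Lemma~\ref{lem:far} is only a small power of $\ln k$. We do not know whether Corollary~\ref{cor:main} holds for every $k\ge3$. Graphs $G(n,p)$ with $p\ne1/2$ are also not covered: the main obstacle is that Lemma~\ref{lem:gauss} needs a vanishing third moment.

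Two further questions concern the choice of equilibrium. One is whether an optimal coloring of a random graph is w.h.p.\ an SE. The other is whether some SE of a random graph can be found in polynomial time. The hardness results of Huang and Sellke \cite{HS} for stable local optima of spin glasses suggest that equilibria with margins like ours may be difficult to find.

\appendix
\section*{Appendix A: omitted proofs}

\subsection*{Proof of Proposition~\ref{prop:basic}}

(i) The bound increases with $s$, so we may take $s$ to be an integer. By Hoeffding's inequality, a given pair $S,T$ fails with probability at most $2(en/s)^{-4s}$. There are at most $(en/s)^{2s}$ pairs, and $\sum_s(en/s)^{-2s}=o(1)$.

(ii) Generate the entries above the diagonal one at a time. At the pair $e$, use a maximal coupling between the law of $W_e$ and the conditional law of $W'_e$ given the earlier entries of $W'$. Both matrices then have the correct law. Let $\pi_e$ be the conditional probability that the two entries differ. Pinsker's inequality and the chain rule for relative entropy give $\E\sum_e\pi_e^2\le K/2$.

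The difference $d_v-\sum_{e\ni v}\pi_e$ is a sum of martingale increments, with second moment at most $\E\sum_{e\ni v}\pi_e$. By the Cauchy--Schwarz inequality and $2\pi_e\le n\pi_e^2+1/n$,
\[
\E d_v^2\le2n\,\E\sum_{e\ni v}\pi_e^2+2\,\E\sum_{e\ni v}\pi_e\le3n\,\E\sum_{e\ni v}\pi_e^2+1 .
\]
Summing over $v$ proves the claim. \qed

\subsection*{Proof of Lemma~\ref{lem:gauss}}

Let $\Gamma$ be a symmetric $n\times n$ matrix with independent centered Gaussian entries on and above the diagonal, of variance two on it and one above it. Let $\Xi$ be a matrix of $n^2$ independent standard Gaussians. Both laws are invariant under orthogonal conjugation.

\smallskip
\emph{Step 1: from $W$ to $\Gamma$.} We use a multiplicative form of Lindeberg's replacement method (see \cite{Cha}). In both parts of the lemma, write the integrand as $e^\varphi$. One entry of the symmetric matrix occurs in the linear term and in at most four factors $\psi$, always with coefficients $O(n^{-1/2})$. So for $1\le r\le4$, the $r$-th derivative of $\varphi$ in that entry is $O((\beta/\sqrt n)^r)$ everywhere.

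Fix the other entries, and let $g(x)$ be the integrand as a function of this one. Then
\[
g(x)\ge g(0)e^{-|x|},\qquad |g^{(r)}(x)|\le O\big((\beta/\sqrt n)^r\big)\,g(0)e^{|x|}.
\]
Off the diagonal, $W_{uv}$ and $\Gamma_{uv}$ have the same first three moments. By Taylor's formula, replacing one by the other multiplies the expectation by $1+O(\beta^4/n^2)$. On the diagonal the means agree, and the factor is $1+O(\beta^2/n)$. All replacements together give a factor $\exp(O(\beta^4))=\exp(O(\ln^8n))$.

\smallskip
\emph{Step 2: removing the shifts.} For bounded $F$ we have
\[
\E[e^{\ip H\Gamma}F(\Gamma)]=e^{\|H\|^2}\,\E F(\Gamma+2H).
\]
The function $\Psi_\sigma^U$ is even and log-concave, and so is $(N_1,N_2)\mapsto\Psi_\sigma(N_1)\Psi_\tau(N_2)$. Apply Anderson's inequality to $\Gamma$ and to $(\Gamma,\Gamma)$. It shows that dropping the shifts $2H-M_\sigma$ and $2H-M_\tau$ can only increase the expectations. In (i) with $H=M_\sigma/2$ there is no shift. It remains to estimate $\E F(\Gamma)$ for $F=\Psi^U_\sigma$ and for $F=\Psi_\sigma\Psi_\tau$.

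\smallskip
\emph{Step 3: from $\Gamma$ to $\Xi$.} Let $P$ be the orthogonal projection onto the span of the columns of $X_\sigma$ and $X_\tau$. Its rank is at most $2k$. For $\Theta\in\{\Gamma,\Xi\}$,
\[
F(\Theta)=F(\Theta P)=F\big((I-P)\Theta P+P\Theta P\big).
\]
By orthogonal invariance the two summands are independent, and the first has the same law for both choices of $\Theta$. Let $F_0=\E F((I-P)\Theta P)$. Anderson's inequality gives $\E F(\Theta)\le F_0$.

Conversely, $P\Theta P$ is a Gaussian vector of bounded dimension and bounded variance, so $\|P\Theta P\|\le1/n$ with probability at least $n^{-O(1)}$. Since $\ln F$ is $O(\beta\sqrt n)$-Lipschitz, $\E F(\Theta)\ge n^{-O(1)}F_0$. Thus $\E F(\Gamma)$ and $\E F(\Xi)$ agree up to a polynomial factor. The rows of $\Xi$ are independent, so $\E\Psi_\sigma^U(\Xi)=\kappa^{|V^\circ\setminus U|}$. This proves (i).

\smallskip
\emph{Step 4: two templates.} Let $A$ be the overlap of $\sigma$ and $\tau$, and let $C=X_\sigma^\top X_\tau$. Corresponding rows $\xi$ of $\Xi X_\sigma$ and $\xi'$ of $\Xi X_\tau$ are standard Gaussian vectors in the zero-sum subspace $\mathcal H$ of $\mathbb R^k$, with cross-covariance $C$. Put $g_i=\psi_i/\kappa-1$. Then
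\[
\E[\Psi_\sigma(\Xi)\Psi_\tau(\Xi)]=\kappa^{2km}\prod_{i,j}\big(1+\E[g_i(\xi)g_j(\xi')]\big)^{mA_{ij}},
\]
so it suffices to prove
\begin{equation}\label{eq:herm}
\sum_{i,j}A_{ij}\,\E[g_i(\xi)g_j(\xi')]\le\|C\|^2 .
\end{equation}
Take a singular value decomposition of $C$ on $\mathcal H$, with orthonormal bases $(e_l)$ and $(e'_l)$ and singular values $\lambda_l\in[0,1]$. Let $g_{i\alpha}$ and $g'_{i\alpha}$ be the coefficients of $g_i$ in the orthonormal Hermite polynomials of the two bases, indexed by multi-indices $\alpha$. Since $g_i$ is even and has mean zero, only $|\alpha|\ge2$ occurs. We have $\E[g_i(\xi)g_j(\xi')]=\sum_\alpha\lambda^\alpha g_{i\alpha}g'_{j\alpha}$. For $|\alpha|\ge2$, the weighted AM--GM inequality gives
\[
\lambda^\alpha\le\prod_l\lambda_l^{2\alpha_l/|\alpha|}\le\sum_l\frac{\alpha_l}{|\alpha|}\lambda_l^2 .
\]
As $A$ is doubly stochastic, the left side of \eqref{eq:herm} is at most
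\begin{equation}\label{eq:herm2}
\frac12\sum_l\lambda_l^2\sum_{i,\alpha}\frac{\alpha_l}{|\alpha|}\big(g_{i\alpha}^2+(g'_{i\alpha})^2\big).
\end{equation}
Let $g_{i,d}$ be the Hermite component of $g_i$ of degree $d$, which does not depend on the basis. Define a quadratic form on $\mathcal H$ by
\[
\mathcal Q(e)=\sum_i\sum_{d\ge2}\frac1d\,\E\big[(\partial_eg_{i,d}(\xi))^2\big].
\]
The inner sum in \eqref{eq:herm2} is $\mathcal Q(e_l)+\mathcal Q(e'_l)$. Permuting the coordinates permutes the functions $g_i$, so $\mathcal Q$ is invariant under all such permutations. They act irreducibly on $\mathcal H$, and hence $\mathcal Q$ is a multiple of $\|e\|^2$. Its trace is $\sum_i\E g_i^2\le k(1/\kappa-1)\le k-1$, by $\psi_i^2\le\psi_i$ and \eqref{eq:kappa}. So $\mathcal Q(e)\le\|e\|^2$, and \eqref{eq:herm2} is at most $\sum_l\lambda_l^2=\|C\|^2$. \qed

\subsection*{Proof of Lemma~\ref{lem:elem}}

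(i) We may assume $r>0$. The vector $x_j=(p_j-1/k)/\sqrt r$ has sum zero and norm one, and $\sum_jp_jx_j=\sqrt r$. For $t\ge0$ we have $e^{tx_j}\le1+tx_j+x_j^2(e^t-1-t)$. By Jensen's inequality,
\[
\sum_jp_j\ln(kp_j)\ge t\sqrt r-\ln\Big(\frac1k\sum_je^{tx_j}\Big)\ge t\sqrt r-\frac{e^t-1-t}k .
\]
If $\sqrt r\ge1/8$, take $t=L$. The right side is at least $L\sqrt r-1\ge(L-8)\sqrt r$, and $\sqrt r\ge2r/(1+r)$. Otherwise take $t=4L\sqrt r\le L/2$. Since $e^t-1-t\le t^2e^t/2$, the right side is at least $4Lr-8L^2r/\sqrt k\ge2Lr$.

(ii) We may assume $p>0$. After division by $p$, the claim reads
\[
\ln(e/p)+5\rho\sqrt{L\,h(p)}+Lp\le L+1+\frac1{kp}.
\]
If $p\le k^{-1/2}$, then $\ln(e/p)\le L+1/(kp)$, and the other two terms on the left add up to at most one. If $k^{-1/2}<p\le1/4$, the left side is at most $3L/4+1+5\rho\sqrt L\le L$. If $1/4<p\le1-\eps/3$, it is at most $3+5\rho\sqrt L+(1-\eps/3)L\le L$. \qed

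\end{document}
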